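# A SHORT PROOF OF THE MINIMAX RATES FOR POSITRON EMISSION TOMOGRAPHY WITH TIME OF FLIGHT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang (1992) obtained the minimax rate $n^{-2p/(2p+3)}$, for integrated and pointwise squared error, in a planar model of PET with Gaussian timing error and densities of smoothness $p\ge1$ on the unit disc. We give a short, self-contained proof. For the lower bounds we reveal which interval of a fixed grid contains the timing error. This removes the Gaussian tails from the problem, and one inequality then handles both losses. The proof is uniform over bounded noise levels $\sigma$ and gives the rate $\max\{n^{-2p/(2p+2)},(\sigma/n)^{2p/(2p+3)}\}$. The lower bounds hold for large $n$, at interior points in the pointwise case, whenever some density satisfies the smoothness constraint strictly. The upper bounds hold for Zhang's estimator, with a boundary correction if smoothness is assumed only inside the disc.

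*Key words and phrases:* Deconvolution, Hellinger affinity, minimax, side information, time of flight, tomography.

## 1. Introduction

Positron emission tomography (PET) maps a radioactive tracer from the photon pairs that it emits. Johnstone and Silverman (1990) treated this as a density estimation problem in which each observation is a random line through an emission point. Timing the two photons also gives a noisy position along that line (Snyder, Thomas and Ter-Pogossian (1981)). Zhang (1992) proposed an estimator for such data and showed that its rate of convergence is optimal. Our purpose is to prove that result, his Theorems 1–4, more simply.

### 1.1. The time-of-flight model

Write $D(x,r)$ for the open disc with centre $x$ and radius $r$, and put $D=D(0,1)$.

**Model:**
$$Y=X+\epsilon a,\qquad X,Y\in\mathbb R^2,\tag{1.1}$$
where

1. $X$ has an unknown density $g$ that vanishes outside $D$;
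2. $\epsilon$ has the $N(0,\sigma^2)$ density $\gamma$, with $\sigma$ known and $0<\sigma\le\sigma_0$;
3. $a$ is uniform on the unit circle;
4. the three variables are independent.

**Problem:** Estimate $g$ from $n$ independent copies $(Y_j,a_j)$ of $(Y,a)$.

The bound $\sigma_0\ge1$ is arbitrary but fixed, and $\sigma$ may vary with $n$.

### 1.2. The idea of the proof

The difficult part is the lower bound, and the difficulty lies in the denominator of a chi-square distance. Because $g$ has compact support, the density of $Y$ has Gaussian tails. The effect of a perturbation of $g$ has to be compared with those tails.

We change the experiment so that there are no tails to compare. Cut the real line into intervals of a fixed length $r$, and tell the statistician which one contains $\epsilon$. A lower bound for this better informed statistician is also a lower bound in (1.1). The conditional density of $Y$ is now an average of $g$ over a segment of length $r$. The denominator is therefore at least a constant wherever the numerator is nonzero. Since $r$ does not shrink with $n$, the extra information does not alter the rate.

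Section 2 recalls the estimator and Section 3 states the theorems. Section 4 compares the argument with earlier ones. The proofs, which use no outside result on minimax risk, are in Section 5.

## 2. Estimator

Fix an integer $m\ge1$ and $0\le\alpha<1$, and put $p=m+\alpha$. Let $\phi_f(t)=\int e^{it\cdot x}f(x)\,dx$, and let $E_a$ denote expectation over $a$.

### 2.1. The kernel

Let $K$ be bounded with compact support, and suppose that
$$\int K=1,\qquad \int z^\nu K(z)\,dz=0\quad(1\le|\nu|\le m),\qquad \int(1+|t|)\,|\phi_K(t)|^2dt<\infty.\tag{2.1}$$
The last condition says that the constant in Zhang's variance formula is finite.

Such kernels exist with support in any given disc. Take a nonnegative smooth bump and multiply it by a polynomial of degree at most $m$. The moment equations can be solved because the Gram matrix of the monomials is nonsingular. Put $K_h=h^{-2}K(\cdot/h)$.

### 2.2. The modified deconvoluting kernel estimator (MDK)

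Define
$$w_a(t)=e^{-\sigma^2(t\cdot a)^2/2},\qquad \Phi(t)=E_a\,w_a(t)^2 .$$
Zhang's estimator is
$$\hat g_h(x)=\frac1n\sum_{j=1}^n k_{a_j}(x-Y_j),\qquad\text{where}\quad \phi_{k_a}(t)=\frac{\phi_K(ht)\,w_a(t)}{\Phi(t)}.\tag{2.2}$$
We shall see that $k_a\in L_2$ for almost every $a$.

## 3. Risk Bounds

For $q=2$ or $\infty$, let
$$[g]_q=\max_{|\nu|=m}\ \sup_{\Delta\ne0}\ |\Delta|^{-\alpha}\,\|\partial^\nu g(\cdot+\Delta)-\partial^\nu g\|_q ,$$
where weak derivatives are allowed. Define the seminorms
$$N_2(g)=[g]_2,\qquad N_\infty(g)=\max\{[g]_\infty,\|g\|_\infty\}.$$

Consider the densities that vanish outside $D$ and have derivatives up to order $m$ on $\mathbb R^2$. Those with $N_2(g)\le B$ form the class $C_{m,\alpha,B}$. Those with $N_\infty(g)\le B$, taken in their continuous versions, form $C'_{m,\alpha,B}$. Let $B_q$ be the infimum of $N_q$ over all these densities. For $B<B_q$ the corresponding class is empty, so a lower bound needs a restriction on $B$. We use $B>B_q$.

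All the rates are powers of
$$\delta=\max\{n^{-1/(2p+2)},\ (\sigma/n)^{1/(2p+3)}\},\qquad\text{which satisfies}\quad n\delta^{2p+2}\min(1,\delta/\sigma)=1.\tag{3.1}$$
For fixed $\sigma$, the quantity $\delta^{2p}$ is of exact order $n^{-2p/(2p+3)}$. The positive constants $c$, $C$, $n_0$ may depend on $m,\alpha,B,K,\sigma_0$, and in lower bounds on the point $x_0$. They never depend on $n$, $\sigma$ or $h$.

### 3.1. Integrated error

**Theorem 1.** *For all $n\ge1$ and $h>0$,*
$$\sup_{g\in C_{m,\alpha,B}}E\|\hat g_h-g\|_2^2\le C\Big(h^{2p}+\frac1{nh^2}+\frac{\sigma}{nh^3}\Big).\tag{3.2}$$
*The right side is $O(\delta^{2p})$ for $h=\delta$, and $O(n^{-2p/(2p+3)})$ for $h=n^{-1/(2p+3)}$.*

**Theorem 2.** *If $B>B_2$, then for $n\ge n_0$ every estimator $T$ satisfies*
$$\sup_{g\in C_{m,\alpha,B}}E\int_D(T-g)^2\ge c\,\delta^{2p}.$$

### 3.2. Pointwise error

**Theorem 3.** *For all $n\ge1$ and $h>0$, the right side of* (3.2) *also bounds*
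$$\sup_{|x_0|\le1}\ \sup_{g\in C'_{m,\alpha,B}}E\big(\hat g_h(x_0)-g(x_0)\big)^2 .$$

**Theorem 4.** *If $B>B_\infty$ and $x_0\in D$, then for $n\ge n_0$ every estimator $T$ satisfies*
$$\sup_{g\in C'_{m,\alpha,B}}E\big(T(x_0)-g(x_0)\big)^2\ge c\,\delta^{2p}.$$

### 3.3. Smoothness inside the disc only

Zhang's definitions can be read in two ways. His bias calculation uses smoothness across the unit circle, as above. His lower bound, stated for $B>0$ and $B>1/\pi$ respectively, perturbs the uniform density, which is smooth only inside $D$. We cover the second reading too.

Define the *interior classes* by requiring derivatives only in $D$ and taking the norm in $[g]_q$ over $\{x:x\in D,\ x+\Delta\in D\}$. In the pointwise problem, values of $g$ on the circle are limits from inside.

**Theorem 5.** *For the interior classes:*

(i) *Theorem 2 holds for every $B>0$, and Theorem 4 for every $B>1/\pi$.*

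(ii) *Theorems 1 and 3 hold for $0<h\le1/2$, with the integrated error taken over $D$, if* (2.2) *is used with a suitable kernel for each of the four quadrants.*

Some correction is necessary in (ii). For the uniform density, a single kernel $K$ and a unit vector $e$, the sum $K_h*g(e)+K_h*g(-e)$ tends to $1/\pi$ rather than $2/\pi$.

## 4. What Makes the Proof Shorter?

### 4.1. Zhang

The only earlier proof of the lower bounds in this model that we know is Zhang's. It has two main components.

The first is a hypercube lemma adapted from Fan (1993), whose proof is omitted there. In its place we prove the single inequality (5.7). Evaluating it at a point gives Theorem 4, and integrating it gives Theorem 2.

The second is his Lemma 5.3, a likelihood ratio bound that is uniform over all $(y,a)$. It is proved by comparing normal probabilities of nested intervals at arbitrary distance from the origin, first for a centred perturbation and then for a shifted one. We need no such bound. Once the interval containing $\epsilon$ is revealed, it is enough to multiply an $L_1$ bound by an $L_\infty$ bound.

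For the upper bounds we keep Zhang's use of Parseval's identity. The asymptotic evaluation of $\Phi$ is replaced by an elementary inequality, and the two variance calculations become one.

### 4.2. Delaigle and Meister; Brenner Miguel and Steck

In deconvolution the denominator is commonly controlled by perturbing a heavy-tailed density. Delaigle and Meister (2008), who use weights analogous to those in (2.2), do this with a Cauchy component. Compact support rules out that device here.

For PET without timing, Brenner Miguel and Steck (2023) prove a pointwise lower bound by perturbing a Gaussian density. Lower bounds without timing do not transfer to (1.1), whose data are more informative.

### 4.3. The gain from timing

With $\sigma=n^{-\beta}$, $\beta\ge0$, Theorems 1 and 3 give both cases of Zhang's Theorem 6. Theorems 2 and 4 show that those rates are optimal.

The line through $Y$ with direction $a$ is the observation available without timing, and its law does not involve $\sigma$. Hence, under the conditions of Theorem 2 or 4, the case $\sigma=1$ bounds the minimax risk without timing below by $cn^{-2p/(2p+3)}$. For $\sigma\ge n^{-1/(2p+2)}$, the maximum risk of $\hat g_\delta$ is therefore at most $C\sigma^{2p/(2p+3)}$ times that minimax risk. Zhang's Theorem 5 is a separate comparison of two particular estimators, with an explicit constant, and we do not reprove it.

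### 4.4. Further remarks

1. Several ingredients are classical. Giving away side information is the "genie" argument of information theory. Averaging over signs is due to Assouad (1983). The two-point bound through Hellinger affinity is standard; see Ibragimov and Has'minskii (1981) and Tsybakov (2009). So is the use of one-sided kernels at a boundary. Our contribution is the choice of side information and the short argument that results.

2. The lower bound uses normality only to evaluate the sum (5.5). For a fixed error density $\psi$ with $\sum_k\sup_{[k,k+1)}\psi<\infty$, that sum is finite for every $r$. The same proof then gives lower bounds of order $n^{-2p/(2p+3)}$.

## 5. Proofs of the Results

### 5.1. Upper bounds

**Proof of Theorems 1 and 3.** Take $q=2$ for Theorem 1 and $q=\infty$ for Theorem 3.

*Smoothing error.* Apply Taylor's formula to $g(x-hz)$. The moment conditions remove the polynomial terms and leave, for almost every $x$,
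$$K_h*g(x)-g(x)=\sum_{|\nu|=m}\frac m{\nu!}\int K(z)(-hz)^\nu\int_0^1(1-s)^{m-1}\big[\partial^\nu g(x-shz)-\partial^\nu g(x)\big]\,ds\,dz .$$
By Minkowski's inequality,
$$\|K_h*g-g\|_q\le Ch^p.\tag{5.1}$$
For $q=\infty$ this holds at every point, by continuity. In either case $g\in L_2$.

*Size of $k_a$.* We have $|t\cdot a|=|t|\sin\vartheta$ with $\vartheta$ uniform on $[0,\pi/2]$. On the event $\vartheta\le1/(1+\sigma|t|)$ we have $w_a(t)^2\ge e^{-1}$. Thus
$$1/\Phi(t)\le\tfrac{\pi e}{2}\,(1+\sigma|t|).$$
Parseval's identity and (2.1) now give
$$V:=E_a\|k_a\|_2^2=\frac1{4\pi^2}\int\frac{|\phi_K(ht)|^2}{\Phi(t)}\,dt\le C\big(h^{-2}+\sigma h^{-3}\big).\tag{5.2}$$

*Mean and variance.* Given $a$, the variable $Y$ has density $f_a(y)=\int g(y-sa)\gamma(s)\,ds$, with $\phi_{f_a}=\phi_gw_a$. Therefore
$$E\hat g_h(x)=E_a(k_a*f_a)(x)=\frac1{4\pi^2}\int e^{-it\cdot x}\phi_K(ht)\phi_g(t)\frac{E_aw_a(t)^2}{\Phi(t)}\,dt=K_h*g(x).$$
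Fubini's theorem applies because $\phi_K(h\,\cdot)\phi_g$ is integrable. Also
$$n\operatorname{var}\hat g_h(x)\le E_a(k_a^2*f_a)(x).\tag{5.3}$$
The right side of (5.3) has integral $V$, and is everywhere at most $\|g\|_\infty V$. Adding the squared bias from (5.1) and using (5.2) proves both theorems. ∎

### 5.2. Lower bounds

Fix $r>0$ and let $I_k=[kr,(k+1)r)$ for $k\in\mathbb Z$. Let $Z$ be the index for which $\epsilon\in I_Z$. We allow the estimator to use $Z$ as well as $(Y,a)$ for every observation.

The pair $\xi=(a,Z)$ is independent of $X$, and its law $\mu$ does not involve $g$. Given $\xi$, the error has density $\gamma_Z$, where $\gamma_k=\gamma\,1_{I_k}/\int_{I_k}\gamma$. So $(Y,\xi)$ has density
$$Lg(y,\xi)=\int g(y-sa)\,\gamma_Z(s)\,ds\tag{5.4}$$
with respect to $dy\,\mu(d\xi)$. Integrals of functions of $(y,\xi)$ are taken with respect to this measure, with $0/0=0$. Since $\gamma$ decreases away from the origin,
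$$E\|\gamma_Z\|_\infty=\sum_k\sup_{I_k}\gamma\le2\gamma(0)+\frac1r\int\gamma\le\frac1\sigma+\frac1r.\tag{5.5}$$

**Lemma 5.1.** *Let $g$ be a density with $g\ge c_0>0$ on $D(x_0,3r)$. Let $u$ be bounded and vanish outside a disc of radius $\delta$ contained in $D(x_0,2r)$. Then*
$$\int\frac{(Lu)^2}{Lg}\le\frac{\|u\|_1\|u\|_\infty}{c_0}\,\min\Big\{1,\ 2\delta\Big(\frac1\sigma+\frac1r\Big)\Big\}.$$

**Proof.** The operator $L$ averages over a segment of length $r$. If $Lu(y,\xi)\ne0$, that segment meets $D(x_0,2r)$. It then lies in $D(x_0,3r)$, so $Lg(y,\xi)\ge c_0$.

A line meets the disc carrying $u$ in length at most $2\delta$. Hence, for each $\xi$,
$$\sup_y|Lu|\le\|u\|_\infty\min\{1,2\delta\|\gamma_Z\|_\infty\},\qquad \int|Lu|\,dy\le\|u\|_1 .$$
Multiply these bounds, average over $\xi$ and use (5.5). ∎

**Proof of Theorems 2 and 4.** Take $q=2$ and $x_0=0$ for Theorem 2, and $q=\infty$ for Theorem 4.

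*The hypotheses.* Since $B>B_q$, some density in the class has $N_q<B$. Mix into it a small proportion of a smooth density that is compactly supported in $D$ and positive at $x_0$. This gives a density $g_0$ and numbers $r,c_0>0$ with
$$N_q(g_0)<B,\qquad g_0\ge2c_0\ \text{ on }\ D(x_0,3r)\subset D .$$
Use this $r$ in (5.4). Choose $n_0$ so that $\delta\le r/3$ for all $n\ge n_0$ and $\sigma\le\sigma_0$.

Let $H$ be smooth and compactly supported in $D$, with $\int H=0$ and $|H|\le H(0)=1$. Let $z_1,\dots,z_M$ be the points of $x_0+2\delta\mathbb Z^2$ in $D(x_0,r)$. They include $x_0$, and $M\ge c\delta^{-2}$. For a constant $0<\kappa\le c_0$, put
$$u_j(x)=\kappa\delta^pH\Big(\frac{x-z_j}\delta\Big),\qquad g_\theta=g_0+\sum_j\theta_ju_j,\qquad\theta\in\{-1,0,1\}^M .$$
The $u_j$ have disjoint supports, so each $g_\theta$ is a density that is at least $c_0$ on $D(x_0,3r)$.

The derivatives of $v=g_\theta-g_0$ of order $l\le m+1$ are bounded by $C\kappa\delta^{p-l}$. For $|\nu|=m$ it follows that
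$$|\partial^\nu v(x+\Delta)-\partial^\nu v(x)|\le C\kappa\min(\delta^\alpha,\delta^{\alpha-1}|\Delta|)\le C\kappa|\Delta|^\alpha .$$
The left side vanishes outside a set of area $2\pi$, so $N_q(v)\le C\kappa$ for both values of $q$. Moreover, Lemma 5.1 and (3.1) give
$$\int\frac{(Lu_j)^2}{Lg_\theta}\le C\kappa^2\delta^{2p+2}\min(1,\delta/\sigma)=\frac{C\kappa^2}n.\tag{5.6}$$
Fix $\kappa$, independently of $n$ and $\sigma$, so small that every $g_\theta$ belongs to the class and (5.6) is at most $1/(2n)$.

*One inequality for both losses.* We claim that for every estimator $T$ and every $x\in D$,
$$2^{-M}\sum_{\theta\in\{-1,1\}^M}E_\theta\big(T(x)-g_\theta(x)\big)^2\ge\frac14\sum_ju_j(x)^2.\tag{5.7}$$

At most one term on the right is nonzero. Let $j$ be its index, and pair the sign vectors that differ only in coordinate $j$. Each pair gives two densities $g\pm u_j$, where $g$ is a $g_\theta$ with $\theta_j=0$. Let $F_\pm$ be the corresponding densities of the whole enlarged sample, and $R_\pm$ the mean square errors of $T(x)$.

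We have $|Lu_j|\le Lg$, and $\sqrt{1-s^2}\ge1-s^2$ for $|s|\le1$. Therefore
$$\int\sqrt{F_+F_-}=\Big(\int\sqrt{(Lg)^2-(Lu_j)^2}\Big)^n\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12 .$$
Put $b=u_j(x)$ and $S=T(x)-g(x)$. By the triangle and Cauchy–Schwarz inequalities,
$$|b|\le2|b|\int\sqrt{F_+F_-}\le\int\big(|S-b|+|S+b|\big)\sqrt{F_+F_-}\le\sqrt{R_+}+\sqrt{R_-}.$$
Thus $(R_++R_-)/2\ge b^2/4$, and averaging over the pairs proves (5.7).

At $x=x_0$, the right side of (5.7) equals $\kappa^2\delta^{2p}/4$. Its integral over $D$ is $M\kappa^2\delta^{2p+2}\|H\|_2^2/4\ge c\delta^{2p}$. Since a maximum is at least an average, these two facts prove Theorems 4 and 2. ∎

### 5.3. The interior classes

**Proof of Theorem 5.** (i) Take $g_0=1/\pi$ on $D$. Its interior seminorms are $N_2(g_0)=0$ and $N_\infty(g_0)=1/\pi$, so the preceding proof applies.

(ii) Let $Q$ be a closed quadrant and $e$ the unit vector along its diagonal. On $Q$ use a kernel satisfying (2.1) with support in $D(e,1/4)$. For $x\in Q\cap D$ and $z$ in that support, $x\cdot z\ge0.45|x|$ and $|z|^2\le1.6$. Hence
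$$|x-hz|^2\le|x|^2-0.9h|x|+1.6h^2 .$$
The right side is convex in $|x|$. For $0<h\le1/2$ it is less than $1$ at both $|x|=0$ and $|x|=1$. So the segment from $x$ to $x-hz$ lies in $D$, and the proof of (5.1) gives the same bound on $Q\cap D$. For $q=\infty$ the bound extends to the circle by continuity.

It follows again that $g\in L_2$. The mean and variance calculations of Section 5.1 used no smoothness of $g$, so they hold for each of the four kernels. Summing over the quadrants for the integrated error, and taking the maximum for the pointwise error, completes the proof. ∎
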